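\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\us}{u_\star}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Sequential Ensemble Transform without Mutation\\
for Small-Noise Bayesian Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
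\maketitle

\begin{abstract}
The Sequential Ensemble Transform (SET) of Myers, Thiery, Wang and Bui-Thanh replaces the resampling step of Sequential Monte Carlo (SMC) by optimal transport. It has been observed to stay accurate when the Markov mutations are almost switched off, but its convergence theory does not account for this. We prove that, when the transport is entropically regularized, the advantage over resampling is exponential. Consider a non-linear inverse problem on $\R^d$ with noise level $\sigma$, whose misfit has a unique non-degenerate global minimizer. Without mutation, every resampling scheme needs at least of order $\sigma^{-d}$ particles. We show that the entropic SET method resolves the posterior, at its own scale, with a number of particles polynomial in $\log(1/\sigma)$. This holds in every fixed dimension, for adaptive temperature ladders, and under arbitrary small mutations. An example shows that the theorem fails if the regularization is removed.
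\end{abstract}

\section{Introduction}
\label{sec:intro}

Accurate data make an inverse problem better determined, and make its Bayesian solution \cite{Stuart} harder to compute. When a parameter in $\R^d$ is identified from data with noise of size $\sigma$, the posterior occupies a region of prior probability about $\sigma^d$. Importance sampling from the prior then requires about $\sigma^{-d}$ forward solves \cite{Agapiou,SanzWang}.

Sequential Monte Carlo (SMC) samplers \cite{DDJ} approach the posterior through a ladder of about $\log(1/\sigma)$ tempered distributions. At each level the particles are re-weighted, resampled, and moved by a Markov mutation kernel. Resampling only duplicates particles, so the gain over importance sampling comes from the mutations, and finite-sample guarantees assume that these mix well \cite{Marion}. Good kernels are often hard to construct. Samplers based on the Laplace approximation are robust to the noise level \cite{SSW}, but they need the posterior mode and the Hessian there.

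The ensemble transform of Reich \cite{Reich} is an alternative to resampling. It couples the unweighted and weighted ensembles by optimal transport, and moves each particle to the barycentre of its destinations. Myers, Thiery, Wang and Bui-Thanh \cite{SET} combined it with tempering to obtain the Sequential Ensemble Transform (SET); see also \cite{RDI}. In practice the transport problem is often regularized by entropy and solved with Sinkhorn's algorithm \cite{Cuturi,Acevedo,RDW,Corenflos}. The authors of \cite{SET} proved consistency for a fixed ladder as the number $N$ of particles grows. Their main empirical finding goes much further. With $\sigma=10^{-3}$ and $N=100$, the SET method remains accurate as the step size of the mutations tends to zero, while SMC breaks down. They note that their theory does not explain this.

Several quantitative results have appeared since. Corenflos, Thornton, Deligiannidis and Doucet \cite{Corenflos} bound the error of the exact and entropic transforms, and of the resulting filter over a fixed number of steps. Recent work treats propagation of chaos for transport filters \cite{Jorgensen}, free-support Wasserstein resampling \cite{LiMengLiu}, and learned entropic transports in multilevel methods \cite{ZhaoJasra,Beh}. To our knowledge, no result shows that an ensemble transform can pass the $\sigma^{-d}$ barrier without the help of a mixing kernel. The usual method of proof cannot show it. That method compares each transform with exact re-weighting and propagates the error through the Bayes operator, which loses a constant factor per level and hence a power of $1/\sigma$ in total.

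Our main result, Theorem \ref{thm:main}, is that the entropic SET method does pass the barrier. With a fixed relative regularization $h$, and with no mutation at all, its output $\mu^N_K$ satisfies
\[
\frac{\W(\mu^N_K,\text{posterior})}{\sigma}\;\le\; C_0\,h+N^{-c}
\qquad\text{as soon as}\qquad N\ge \big(C\log(1/\sigma)\big)^{C},
\]
with probability at least $1-N^{-c}$. Here $\W$ is the Wasserstein distance. The algorithm uses only values of the misfit, which may have many local minima. A final re-weighting removes the bias $C_0h$ (Corollary \ref{cor:debias}). In the same regime every resampling scheme needs of order $\sigma^{-d}$ particles (Proposition \ref{prop:smc}). The regularization is usually regarded as a computational shortcut, but it is essential to the theorem (Proposition \ref{prop:exact}).

The mechanism is as follows. Each re-weighting magnifies a neighbourhood of the mode, and with it the irregularities of the ensemble. The entropic transform hardly reacts to irregularities finer than its smoothing length, and simply contracts them together with the posterior. Coarser irregularities are flattened by the magnification. We make this precise by linearizing one step about a Gaussian. The resulting operator is triangular in the Hermite basis and non-expansive in an analytic norm. It follows that errors grow only polynomially with the number of levels (Theorem \ref{thm:linear}).

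The result has limits. It concerns a fixed dimension and a parameter that the data determine in all directions. Its exponents are not optimized and deteriorate as $h\to0$. It does not cover the unregularized solver used in the experiments of \cite{SET}, and it does not assert that SET improves on SMC with well-tuned mutations.

Section \ref{sec:problem} describes the inverse problems considered. Section \ref{sec:particle} gives the lower bound for resampling and the quadrature estimates for the initial ensemble. Section \ref{sec:ot} linearizes the entropic transform and proves its stability. Section \ref{sec:set} states and proves the main theorem, and Section \ref{sec:conclusions} lists open questions.

\subsection*{Notations and conventions}
The standard Gaussian distribution on $\R^d$ is $\gamma$, the norm of $L^2(\gamma)$ is $\|\cdot\|_2$, and $\zeta$ is a random vector with law $\gamma$. We write $B_R$ for the closed centred ball of radius $R$, $\delta(u)$ for a Dirac mass, and $\W(\mu,\nu)=\sup_{\Lip(F)\le1}|\mu(F)-\nu(F)|$. Diagonal matrices are identified with vectors, and operations and inequalities on them are coordinatewise. For a multi-index $\alpha$ we set $\kappa^\alpha=\prod_l\kappa_l^{\alpha_l}$.

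Positive constants $c,C$ may change from line to line. They depend only on $d$, on the constants $L,\lambda_\pm$ of Section \ref{sec:problem} and, once it is introduced, on the constant $c_0$ of Section \ref{sec:reweight}. Both $A\lesssim B$ and $A=\Ot(B)$ mean $|A|\le C(\log N)^CB$. From Section \ref{sec:reweight} on, $N$ is assumed to exceed a large constant.

\section{Problem Statement}
\label{sec:problem}

A parameter $u\in\R^d$ with (whitened) Gaussian prior $\gamma$ is observed through $\mathbf d=\mathcal G(u)+\mathcal N(0,\sigma^2I)$. Let $\Phi$ be the misfit $\frac12|\mathbf d-\mathcal G(u)|^2$ minus its minimum. For $0<s\le1$ define
\[
\pi_s(du)\;\propto\;\exp\{-\Phi(u)/s^2\}\,\gamma(du),
\]
so that the posterior is $\pi_\sigma$. The following assumption is in force throughout.

\begin{assumption}[Non-degenerate minimizer]\label{ass:phi}
There are a constant $L\ge1$, a point $\us\in B_L$, and a symmetric matrix $H$ with eigenvalues in $[1/L,L]$ such that, with $\Phi^\circ(u)=\frac12(u-\us)\cdot H(u-\us)$, the measurable function $\Phi:\R^d\to[0,\infty)$ satisfies
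\begin{align*}
\Phi(u)&\ge L^{-1}\min(|u-\us|^2,1)&&\text{for all }u,\\
|\Phi(u)-\Phi^\circ(u)|&\le L|u-\us|^3&&\text{for }|u-\us|\le1 .
\end{align*}
\end{assumption}

All our bounds depend on $\Phi$ only through $L$, so the data may vary with $\sigma$. We call the problem \emph{linear} if $\Phi=\Phi^\circ$. The prior and the transport cost are rotation invariant, so we may assume that $H$ is diagonal. Replacing $\Phi$ by $\Phi^\circ$ turns $\pi_s$ into the Gaussian distribution $\pi_s^\circ$ with precision $1+H/s^2$ and mean $\us-(1+H/s^2)^{-1}\us$. We need a simple form of the Laplace approximation; see \cite{SSW} for related statements.

\begin{lemma}\label{lem:laplace}
For $0<s\le1$ we have $\W(\pi_s,\pi_s^\circ)\le Cs^2$ and $\int|u-\us|\,\pi_s(du)\le Cs$.
\end{lemma}
\begin{proof}
Set $v=(u-\us)/s$ and consider $e^{-\Phi/s^2-|u|^2/2}$ and $e^{-\Phi^\circ/s^2-|u|^2/2}$ as unnormalized densities in $v$. For $|v|\le1/s$ they differ by at most $Ls|v|^3e^{-|v|^2/(2L)}$. For $|v|>1/s$ both are at most $e^{-1/(2Ls^2)-|u|^2/2}$. The integral of their absolute difference against $(1+|v|)\,dv$ is therefore at most $Cs$. Both have mass at least $c$ and first moment at most $C$. Normalizing and returning to the variable $u$ gives the claims.
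\end{proof}

Fix $1<\lambda_-\le\lambda_+$. A \emph{ladder} is a sequence $1\ge s_1>\dots>s_K$ such that
\[
\lambda_-\le s_{k-1}/s_k\le\lambda_+\qquad\text{for }2\le k\le K .
\]
If $s_K\ge\sigma$, then $K\le1+\log(1/\sigma)/\log\lambda_-$. We put $s_0=1$, $\Delta_1=s_1^{-2}$, and $\Delta_k=s_k^{-2}-s_{k-1}^{-2}$ for $k\ge2$. Successive re-weightings by $e^{-\Delta_k\Phi}$ take $\gamma$ to $\pi_{s_1},\dots,\pi_{s_K}$.

\section{Particle Methods}
\label{sec:particle}

All methods start from particles $\xi_1,\dots,\xi_N$ drawn from $\gamma$, either independently or as $N/2$ independent antithetic pairs $(\xi,-\xi)$. The particle approximation at level $k$ is denoted by $\mu^N_k$.

\subsection{Resampling and mutation}
A \emph{mutation of size $\rho$} is any operation that moves each particle at level $k$ by at most $\rho s_k$. Thus $\rho$ is the step size relative to the width of the current target, and $\rho=0$ means no mutation. The next bound applies to every resampling scheme. It is the familiar obstruction for importance sampling.

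\begin{prop}\label{prop:smc}
Let $s_K=\sigma$. Suppose that each particle at level $k$ is a copy of a particle at level $k-1$, followed by a mutation of size $\rho$. Then, whatever weights the final particles carry,
\[
\mathbb P\big(\W(\mu^N_K,\pi_\sigma)\le t\sigma\big)\le CN(t\sigma+\rho)^d\qquad\text{for all }t\ge1 .
\]
\end{prop}
\begin{proof}
On this event, Lemma \ref{lem:laplace} shows that some final particle is within $(t+C)\sigma$ of $\us$. It is also within $\rho\sum_ks_k\le C\rho$ of some $\xi_i$. The density of $\gamma$ is bounded, and a union bound over $i$ concludes.
\end{proof}

\subsection{Re-weighting}
\label{sec:reweight}
We shall describe each level in coordinates in which the relevant distributions are close to $\gamma$. Given a positive diagonal matrix $\Lambda$ and $b\in\R^d$, let
\[
y(z)=\Lambda(z-b),\qquad z(y)=\Lambda^{-1}y+b,\qquad
\Psi(z)=\det\Lambda\,\exp\big\{\tfrac12|z|^2-\tfrac12|y(z)|^2\big\}.
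\]
Re-weighting $\gamma$ by $\Psi$ and magnifying by $y(\cdot)$ gives back $\gamma$, that is,
\begin{equation}\label{eq:cov}
\int F(y(z))\,\Psi(z)\,\gamma(dz)=\gamma(F).
\end{equation}
For a diagonal matrix $0<\kappa<1$, the Mehler kernel and its Markov operator are
\begin{align*}
M(x,y)&=\prod_{l=1}^d\frac1{\sqrt{1-\kappa_l^2}}\exp\Big\{\frac{2\kappa_lx_ly_l-\kappa_l^2(x_l^2+y_l^2)}{2(1-\kappa_l^2)}\Big\},\\
PF(x)&=\int M(x,y)F(y)\,\gamma(dy)=\E\,F\big(\kappa x+\sqrt{1-\kappa^2}\,\zeta\big).
\end{align*}
Note that $\nabla PF=\kappa P\nabla F$. Fix $c_0\in(0,1/2)$, to be chosen in Lemma \ref{lem:gauss}, and set
\[
a=\frac{c_0}{40d},\qquad R^2=2(1+10ad)\log N .
\]

\begin{definition}\label{def:step}
A \emph{step} is a triple $(\kappa,\Lambda,b)$ such that
\[
c_0\le\kappa\le1-c_0,\qquad\kappa\Lambda\ge1+c_0,\qquad\Lambda\le N^a/c_0,\qquad|b|\le1/c_0 .
\]
It is \emph{moderate} if also $\Lambda\le1/c_0$.
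\end{definition}

For any step, and for $x,y\in B_{R+2}$,
\begin{equation}\label{eq:basic}
\sup\Psi\le C\det\Lambda\le CN^{ad},\qquad M(x,y)\le N^{1-10ad}.
\end{equation}
The first bound uses $\Lambda\ge1+c_0$. For the second, $2x_ly_l\le x_l^2+y_l^2$ and $\kappa/(1+\kappa)\le\frac12(1-c_0/2)$ give $M\le N^{(1+c_0/4)(1-c_0/2)+o(1)}$. We also have
\begin{equation}\label{eq:tail}
\int_{|y|>R-1}(1+|y|)^3M(x,y)\,\gamma(dy)\le N^{-c}\qquad\text{for }x\in B_{R+2},
\end{equation}
because $|\kappa x+\sqrt{1-\kappa^2}\zeta|>R-1$ forces $|\zeta|\ge c_0R-3$.

Randomness enters our analysis only through the following property. Let $\gamma^N=\frac1N\sum_i\delta(\xi_i)$. Partition $\R^d$ into cubes of side $N^{-2a}$ and set
\[
\chi^2=\sum_{Q\cap B_R\ne\emptyset}\frac{(\gamma^N(Q)-\gamma(Q))^2}{\gamma(Q)} .
\]
The initial ensemble is \emph{regular} if all $\xi_i$ lie in $B_R$ and $\chi^2\le N^{-1+3ad}$.

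\begin{prop}\label{prop:quad}
The initial ensemble is regular with probability at least $1-N^{-c}$. Suppose it is regular, take any step, and let $\nu^N$ be either $\gamma^N$ or $\frac1N\sum_j\Psi(\xi_j)\,\delta(y(\xi_j))$. Then:
\begin{enumerate}
\item $\int_{|y|>R}(1+|y|)\,\nu^N(dy)\le N^{-1-c}$.
\item For all $x\in B_{R+2}$ and all $F:B_R\to\R$,
\[
\Big|\int_{B_R}M(x,y)F(y)\,(\nu^N-\gamma)(dy)\Big|\le N^{-c}\big(\sup|F|+\Lip(F)\big),
\]
and the same holds with $M$ replaced by $1$.
\item $|\nu^N(F)-\gamma(F)|\le N^{-c}$ for all $F:\R^d\to\R$ with $|F(0)|\le1$ and $\Lip(F)\le1$.
\end{enumerate}
\end{prop}
\begin{proof}
We have $N\gamma(B_R^c)=N^{-10ad+o(1)}$. Each term of $\chi^2$ has expectation at most $2/N$, and there are $\Ot(N^{2ad})$ terms. Markov's inequality gives the first claim.

Let $\psi$ be a bounded function vanishing outside $B_R$. Denote by $\psi^+(z)$ and $\osc\psi(z)$ the supremum of $|\psi|$ and the oscillation of $\psi$ on the cube containing $z$. For a function $\bar\psi$ that is constant on each cube meeting $B_R$ and zero elsewhere, Cauchy--Schwarz gives $|(\gamma^N-\gamma)(\bar\psi)|\le\chi\|\bar\psi\|_2$. Applying this to a piecewise constant interpolant of $\psi$ and to $\osc\psi$ yields
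\begin{equation}\label{eq:chi}
|\gamma^N(\psi)-\gamma(\psi)|\le3\chi\|\psi^+\|_2+2\gamma(\osc\psi).
\end{equation}
We treat the weighted measure and write $y$ for $y(z)$. The argument for $\gamma^N$ is the same with $\Lambda=1$ and $b=0$. Across a cube, $y$ varies by at most $CN^{-a}$.

For item 1, take $\psi=\Psi\,(1+|y|)\one_{|y|>R,\,|z|\le R}$. Then $\psi^+\le C\Psi\,(1+|y|)e^{|y|}\one_{|y|>R-1}$. By \eqref{eq:cov} and \eqref{eq:basic},
\[
\gamma(\psi^+)\le N^{-1-10ad+o(1)},\qquad\|\psi^+\|_2^2\le N^{-1-9ad+o(1)} .
\]
Hence $\gamma^N(\psi)\le N^{-1-3ad+o(1)}$ by \eqref{eq:chi}.

For item 2, assume $\sup|F|+\Lip(F)=1$ and take $\psi=\Psi\,M(x,y)F(y)\one_{|y|\le R}$. It vanishes outside $B_R$, since $z(B_R)\subset B_R$. On each cube where $\psi$ is not identically zero, $\log(\Psi M)$ varies by $\Ot(N^{-a})$. Therefore
\[
\psi^+\le2\Psi M\one_{|y|\le R+1},\qquad\osc\psi\lesssim(N^{-a}+\one_{|y|>R-1})\,\Psi M .
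\]
Equations \eqref{eq:cov}--\eqref{eq:tail} give $\|\psi^+\|_2^2\le CN^{1-9ad}$ and $\gamma(\osc\psi)\le N^{-c}$, and \eqref{eq:chi} concludes. The same estimates hold with $M$ replaced by $1$. Item 3 follows from items 1 and 2.
\end{proof}

From now on we fix
\[
\eps=N^{-c_1},
\]
where $c_1>0$ is so small that $\eps^3\ge N^{-a/2}$, and $\eps^3\ge N^{-c}$ for the exponents $c$ in \eqref{eq:tail} and Proposition \ref{prop:quad}.

\section{Optimal Transport}
\label{sec:ot}

\subsection{The entropic ensemble transform}
\label{sec:transform}
Given particles $u_1,\dots,u_N$, positive weights $w_j$ summing to one, and $\eta>0$, let $\CC$ be the non-negative matrix that minimizes
\begin{equation}\label{eq:eot}
\sum_{i,j}\CC_{ij}\Big(\tfrac12|u_i-u_j|^2+\eta\log\CC_{ij}\Big)
\quad\text{subject to}\quad\sum_j\CC_{ij}=\frac1N,\quad\sum_i\CC_{ij}=w_j .
\end{equation}
The transformed particles are $\widetilde u_i=N\sum_j\CC_{ij}u_j$. The minimizer is a \emph{scaling} of the matrix $e^{u_i\cdot u_j/\eta}$, meaning that it is obtained by multiplying rows and columns by positive numbers \cite{Cuturi}.

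We use Sinkhorn's theorem in the following form \cite{Sinkhorn,FranklinLorenz}. A rectangular matrix with positive entries has exactly one scaling with prescribed positive row and column sums of equal total. Alternately normalizing rows and columns, from any positive starting factors, produces scaling factors that converge to those of this solution, up to a multiplicative constant.

Introduce coordinates $X_i=\sqrt p\,(u_i-m)$ for the sources and $Y_j=\sqrt q\,(u_j-m')$ for the destinations, with $p,q$ diagonal. Define $0<\kappa<1$ by
\begin{equation}\label{eq:kappa}
\frac{1-\kappa^2}{\kappa}=\eta\sqrt{pq}.
\end{equation}
Comparing cross terms shows that $\CC$ is a scaling of $M(X_i,Y_j)$. If both marginals were exactly $\gamma$, the coupling would be $M(x,y)\gamma(dx)\gamma(dy)$, whose conditional mean is $\kappa x$. This is the known Gaussian solution \cite{Janati}. We therefore record the transformed particles as
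\begin{equation}\label{eq:Xprime}
X_i'=\kappa^{-1}N\sum_j\CC_{ij}Y_j ,
\end{equation}
so that the ideal transform is the identity.

\subsection{Linearization}
Suppose that the particles are displaced by a small vector field $D$. The first-order effects on the two marginals, seen through the kernel $M$, are
\[
UD(x)=\int\nabla_zM(x,z)\cdot D(z)\,\gamma(dz),\qquad
VD(x)=\int\nabla_z\big[\Psi(z)M(x,y(z))\big]\cdot D(z)\,\gamma(dz).
\]
We will show that the displacement after the step is close to $AD$, where
\begin{equation}\label{eq:S}
A=I+S,\qquad SD=\Gamma\sum_{n\ge0}\kappa^{2n}P^{2n}\nabla(VD-PUD),\qquad\Gamma=\kappa^{-2}-1 .
\end{equation}
The series comes from $(I-P^2)^{-1}$, the usual resolvent of the linearized Sinkhorn equations (see, e.g., \cite{HLP}). We measure vector fields in the norms
\[
\|D\|_{(\omega)}=\sup_xe^{-\omega|x|^2}|D(x)|,
\]
and put $\theta=1-c_0/2$.

\begin{lemma}\label{lem:smooth}
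For a moderate step:
\begin{enumerate}
\item If $D$ vanishes outside $B_R$, then $UD$, $VD$ and their first two derivatives are $\Ot(\sup|D|)$, uniformly on $\R^d$.
\item For $0<\omega\le1/4$ we have $\|SD\|_{(\theta\omega)}\le C_\omega\|D\|_{(\omega)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ell(x,y)$ be the gradient of $z\mapsto\log[\Psi(z)M(x,y(z))]$ at the point $z(y)$. It is affine in $(x,y)$, with bounded coefficients. By \eqref{eq:cov},
\begin{equation}\label{eq:Vell}
VD(x)=\int M(x,y)\,\ell(x,y)\cdot D(z(y))\,\gamma(dy).
\end{equation}
A derivative of order $j\le2$ thus has the form $\E[\mathsf p(x,Y)\cdot D(z(Y))]$, where $Y=\kappa x+\sqrt{1-\kappa^2}\zeta$ and $\mathsf p$ is a polynomial of degree at most $j+1$ with bounded coefficients. The same holds for $UD$ with $z(y)=y$. In item 1, the integrand vanishes unless $|Y|\le CR$, and then $|x|\le C(R+|\zeta|)$. This gives the bound.

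For item 2, note that $|z(Y)|^2\le|Y|^2+C$ and
\[
\E\,e^{\omega|Y|^2}\le2^{d/2}\exp\Big\{\sum_l\frac{\omega\kappa_l^2x_l^2}{1-2\omega(1-\kappa_l^2)}\Big\}\le2^{d/2}e^{(1-c_0)\omega|x|^2},
\]
since $\kappa^2/(1-2\omega(1-\kappa^2))\le2\kappa^2/(1+\kappa^2)\le\kappa$. Inserting a quadratic polynomial $\mathsf p(x,Y)$ costs a factor $C(1+|x|)^2$. Hence $\nabla UD$ and $\nabla VD$ have $(\theta\omega)$-norm at most $C_\omega\|D\|_{(\omega)}$. The same Gaussian integral, with $\kappa^n$ in place of $\kappa$, bounds the operators $P^n$ in this norm uniformly in $n$. Summing the series \eqref{eq:S} concludes.
\end{proof}

The true weights are only approximately Gaussian. We say that weights $w_j$ attached to points $X_j$ \emph{match} a step if they are proportional to positive numbers $\widetilde w_j$ such that, with $Y_j=y(X_j)$,
\begin{equation}\label{eq:match}
N\widetilde w_j=\Psi(X_j)\,e^{\Ot(\eps^3)}\quad\text{if }|Y_j|\le\log N,
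\qquad\widetilde w_j\le N^{-5}\quad\text{otherwise}.
\end{equation}

\begin{prop}[One step of the transform]\label{prop:step}
Let the initial ensemble be regular. Let $D$ vanish outside $B_R$, be $1$-Lipschitz on $B_R$, and satisfy $\sup|D|\le\eps$. Consider the points
\[
X_i=\xi_i+D(\xi_i)+e_i,\qquad|e_i|\le\eps^2,
\]
a step, and weights $w_j$ that match it. Assume either that the step is moderate, or that $D$ and all $e_i$ vanish. Let $\CC$ be the scaling of $M(X_i,Y_j)$ with row sums $1/N$ and column sums $w_j$, and define $X'_i$ by \eqref{eq:Xprime}. Then there is a smooth map $T$ such that, uniformly in $x\in B_{R+2}$ and in $i$,
\[
T(x)=x+SD(x)+\Ot(\eps^2),\qquad\nabla T(x)=I+\Ot(\eps),\qquad X_i'=T(X_i)+\Ot(\eps^3).
\]
\end{prop}
\begin{proof}
\emph{Remote destinations.} Write $y_j=y(\xi_j)$ and $J=\{j:|y_j|\le R\}$. In both cases of the statement, $|Y_j-y_j|\le C\eps$, $\Psi(X_j)=\Psi(\xi_j)e^{\Ot(\eps)}$ and $|Y_j|\le N$ for all $j$. Proposition \ref{prop:quad} and \eqref{eq:match} then give $\sum_{j\in J}\widetilde w_j\ge1/2$ and
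\begin{equation}\label{eq:far}
\sum_{j\notin J}w_j(1+|Y_j|)\le C\eps^3/N .
\end{equation}
In particular $t_i:=N\sum_{j\notin J}\CC_{ij}\le C\eps^3$ for every $i$. The submatrix with columns in $J$ is the scaling of $M(X_i,Y_j)$ with row sums $(1-t_i)/N$ and column sums $w_j$. Define
\[
\mathcal L_1g(x)=-\log\sum_{j\in J}w_jM(x,Y_j)e^{g(Y_j)},\qquad
\mathcal L_2f(x)=-\log\sum_{i=1}^N\frac{1-t_i}NM(x,X_i)e^{f(X_i)} .
\]
Then there are functions with $f=\mathcal L_1g$ and $g=\mathcal L_2f$ such that
\begin{equation}\label{eq:potentials}
\CC_{ij}=\frac{1-t_i}N\,w_j\,M(X_i,Y_j)\,e^{f(X_i)+g(Y_j)}\qquad\text{for }j\in J .
\end{equation}
Alternating $\mathcal L_1$ and $\mathcal L_2$ is Sinkhorn's iteration. These maps only use values of their arguments on $B_{R+2}$.

\emph{Expansion of the iteration.} We claim that, for any functions $f,g$ on $\R^d$ with Lipschitz constants $\Ot(\eps)$,
\begin{equation}\label{eq:expand}
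\mathcal L_1g=-Pg-VD+\Ot(\eps^2),\qquad\mathcal L_2f=-Pf-UD+\Ot(\eps^2)
\end{equation}
in $C^2(B_{R+2})$, up to additive constants. We may assume $g(0)=0$ and replace $w_j$ by $\widetilde w_j$. The function $\log[\Psi(z)M(x,y(z))]$ is a quadratic polynomial in $(x,z)$. Expanding it about $z=\xi_j$ gives, for $j\in J$,
\[
N\widetilde w_jM(x,Y_j)e^{g(Y_j)}=\Psi(\xi_j)M(x,y_j)\big[1+g(y_j)+\ell(x,y_j)\cdot D(\xi_j)+r_j(x)\big],
\]
with $\|r_j\|_{C^2(B_{R+2})}\lesssim\eps^2$. (If the step is not moderate, then $X_j=\xi_j$ and no expansion in $z$ is needed.) Sum over $j\in J$, divide by $N$, and take up to two derivatives in $x$. Derivatives of $M$ produce polynomial factors of size $\Ot(1)$.

By item 2 of Proposition \ref{prop:quad} with $F=1$, the remainders contribute $\Ot(\eps^2)$. The other terms are integrals of $M(x,y)F(y)$ against $\nu^N$ over $B_R$, where $F$ is a polynomial times $1$, $g(y)$, or a component of $D(z(y))$. Since $z(B_R)\subset B_R$, we have $\sup|F|+\Lip(F)\lesssim1$. We may thus replace $\nu^N$ by $\gamma$, and then $B_R$ by $\R^d$ using \eqref{eq:tail}, at a cost $\Ot(\eps^3)$. By \eqref{eq:Vell}, the sum equals $1+Pg+VD+\Ot(\eps^2)$ in $C^2(B_{R+2})$. In the same norm $Pg+VD=\Ot(\eps)$, by Lemma \ref{lem:smooth}. Taking logarithms proves the first part of \eqref{eq:expand}. The second is proved in the same way, with $\nu^N=\gamma^N$.

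\emph{Location of the potentials.} The operator $P$ contracts Lipschitz constants by the factor $1-c_0$. (Contraction of Sinkhorn's iteration in this seminorm is also used in \cite{Greco}.) By Lemma \ref{lem:smooth}, the linear system
\[
f^\star=-Pg^\star-VD,\qquad g^\star=-Pf^\star-UD,
\]
understood up to additive constants, has a solution with Lipschitz constants $\Ot(\eps)$ on $\R^d$. Eliminating $g^\star$ and summing the Neumann series gives $-\Gamma\nabla f^\star=SD$.

Let $|\cdot|_*$ denote the Lipschitz constant on $B_{R+2}$, and suppose that $|g-g^\star|_*\le\eps$. Extend $g-g^\star$ from this ball by composing it with the projection onto the ball. This does not change $\mathcal L_1g$, and it makes $\Lip(g-g^\star)=|g-g^\star|_*$. Then \eqref{eq:expand} gives
\[
|\mathcal L_1g-f^\star|_*\le(1-c_0)|g-g^\star|_*+r,\qquad r\lesssim\eps^2,
\]
with $r$ independent of $g$. The analogous bound holds for $\mathcal L_2$. Since $r/c_0\le\eps$, the iteration started at $g^\star$ stays within $r/c_0$ of $(f^\star,g^\star)$ forever. By Sinkhorn's theorem it converges, up to constants, to the potentials in \eqref{eq:potentials}. These therefore satisfy $|f-f^\star|_*+|g-g^\star|_*\lesssim\eps^2$. One more use of \eqref{eq:expand} gives $\nabla^2f=\Ot(\eps)$ on $B_{R+2}$.

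\emph{The map.} Set $T(x)=x-\Gamma\nabla f(x)$. The first two estimates have just been proved. Since $\nabla_x\log M(x,y)=\kappa(1-\kappa^2)^{-1}(y-\kappa x)$, differentiating $f=\mathcal L_1g$ and using \eqref{eq:potentials} gives
\[
(1-t_i)\,T(X_i)=\kappa^{-1}N\sum_{j\in J}\CC_{ij}Y_j .
\]
The third estimate now follows from \eqref{eq:far} and $\CC_{ij}\le w_j$.
\end{proof}

\subsection{Stability}
\label{sec:stability}
Bounding each operator $A$ separately would allow errors to grow like $C^K$, which is a power of $1/\sigma$. We now show that they grow at most like a power of $K$. All steps in this subsection are moderate.

Let $\varphi_\alpha$ be the orthonormal Hermite polynomials of $L^2(\gamma)$, and let $\nabla^*E=x\cdot E-\operatorname{div}E$ be the adjoint of the gradient. We use the classical identities
\[
M(x,y)=\sum_\alpha\kappa^\alpha\varphi_\alpha(x)\varphi_\alpha(y),\qquad
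\nabla^*(\Gamma\nabla\varphi_\alpha)=(\alpha\cdot\Gamma)\,\varphi_\alpha,
\]
and the fact that $\partial_l\varphi_\alpha$ is $\sqrt{\alpha_l}$ times a Hermite polynomial of degree $|\alpha|-1$. We also use the bound $|\varphi_\alpha(x)|\le e^{|x|^2/4}$ \cite{Indritz}. For $D\in L^2(\gamma)$ put
\[
U_\alpha=\int D\cdot\nabla\varphi_\alpha\,d\gamma,\qquad
V_\alpha=\int D\cdot\nabla\big[\Psi\,(\varphi_\alpha\circ y)\big]\,d\gamma .
\]
Then $UD=\sum\kappa^\alpha U_\alpha\varphi_\alpha$ and $VD=\sum\kappa^\alpha V_\alpha\varphi_\alpha$, so that
\begin{equation}\label{eq:hermite}
SD=\sum_{\alpha\ne0}\frac{\kappa^\alpha(V_\alpha-\kappa^\alpha U_\alpha)}{1-\kappa^{2\alpha}}\,\Gamma\nabla\varphi_\alpha .
\end{equation}
The gradient in $V_\alpha$ equals $\Psi\,[\Lambda\nabla\varphi_\alpha(y)+(z-\Lambda y)\varphi_\alpha(y)]$. Cauchy--Schwarz, \eqref{eq:cov}, $\sup\Psi\le C$ and the three-term recurrence give
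\begin{equation}\label{eq:coef}
|U_\alpha|+|V_\alpha|\le C\sqrt{|\alpha|}\,\|D\|_2\qquad\text{for }\alpha\ne0 .
\end{equation}
Because $\kappa^\alpha\le(1-c_0)^{|\alpha|}$, it follows that
\begin{equation}\label{eq:SL2}
\|SD\|_2+\|SD\|_{(1/4)}\le C\|D\|_2 .
\end{equation}

For a polynomial $v=\sum_{\alpha\ne0}v_\alpha\varphi_\alpha$ and $t\ge1$, define the analytic norm $|v|_t=\sum_\alpha t^{|\alpha|}|v_\alpha|$. The next lemma is the core of the argument. It rests on the condition $\kappa\Lambda>1$, which says that re-weighting contracts the ensemble more than the regularization does.

\begin{lemma}\label{lem:analytic}
There is a constant $t\ge1$ with the following property. If $E$ is a polynomial vector field of degree less than $m$, then so is $AE$, and
\[
|\nabla^*AE|_t\le|\nabla^*E|_t,\qquad\|SE\|_2\le C\,|\nabla^*E|_t .
\]
\end{lemma}
\begin{proof}
Let $v=\nabla^*E$, which has mean zero, and let $Zv(y)=v(\Lambda^{-1}y+b)$. Integration by parts and \eqref{eq:cov} give $U_\alpha=v_\alpha$ and $V_\alpha=(Zv)_\alpha$. Both vanish for $|\alpha|>m$, so \eqref{eq:hermite} proves the claim on degrees. Since $\|Zv\|_2^2\le\sup\Psi\,\|v\|_2^2$ and $\|v\|_2\le|v|_t$, it also proves the bound on $\|SE\|_2$. Finally, it gives
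\begin{equation}\label{eq:triangular}
\nabla^*AE=v+\sum_{\alpha\ne0}\beta_\alpha\big((Zv)_\alpha-\kappa^\alpha v_\alpha\big)\varphi_\alpha,
\qquad\beta_\alpha=\frac{\kappa^\alpha\,(\alpha\cdot\Gamma)}{1-\kappa^{2\alpha}} .
\end{equation}

We compute the matrix of $Z$. In one dimension, let $\mathrm{He}_n=\sqrt{n!}\,\varphi_n$. The generating function $e^{\tau x-\tau^2/2}=\sum\mathrm{He}_n(x)\tau^n/n!$ shows that
\[
\mathrm{He}_n(y/\Lambda+b)=\sum_{j=0}^n\binom nj\Lambda^{-j}\,\E\big[(b+\mathrm i\sqrt{1-\Lambda^{-2}}\,\zeta)^{n-j}\big]\,\mathrm{He}_j(y).
\]
The expectation has modulus at most $C^{n-j}\sqrt{(n-j)!}$. Normalizing, using $j!\,(n-j)!\le n!$, and taking products over coordinates, we get
\[
Z\varphi_\alpha=\sum_{\alpha'\le\alpha}Z_{\alpha'\alpha}\varphi_{\alpha'},\qquad
Z_{\alpha\alpha}=\Lambda^{-\alpha},\qquad
|Z_{\alpha'\alpha}|\le\binom\alpha{\alpha'}\Lambda^{-\alpha'}C^{|\alpha-\alpha'|}.
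\]

Thus the map $v\mapsto\nabla^*AE$ in \eqref{eq:triangular} is triangular. As $|\cdot|_t$ is a weighted $\ell^1$ norm, it suffices to show that its weighted column sums are at most one. Put $\varrho=(\kappa\Lambda)^{-1}\le(1+c_0)^{-1}$. The diagonal entry in column $\alpha$ is
\[
1-\beta_\alpha\kappa^\alpha(1-\varrho^\alpha).
\]
By Bernoulli's inequality $\kappa^{-2\alpha}=(1+\Gamma)^\alpha\ge1+\alpha\cdot\Gamma$, so $\beta_\alpha\kappa^\alpha\le1$. The diagonal entry therefore lies in $[0,\,1-\frac12c_0\beta_\alpha\kappa^\alpha]$.

For $0\ne\alpha'\le\alpha$ we have $\beta_{\alpha'}\le c_0^{-1}\kappa^{\alpha'-\alpha}\beta_\alpha$. Moreover $\kappa^{\alpha'-\alpha}\Lambda^{-\alpha'}=\kappa^\alpha\varrho^{\alpha'}\kappa^{-2(\alpha-\alpha')}$ and $\kappa\ge c_0$. The binomial theorem gives
\[
\sum_{\substack{\alpha'\le\alpha\\ \alpha'\ne0,\alpha}}t^{|\alpha'|-|\alpha|}\beta_{\alpha'}|Z_{\alpha'\alpha}|
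\le\frac{\beta_\alpha\kappa^\alpha}{c_0}\Big[\big(\varrho+C/t\big)^\alpha-\varrho^\alpha\Big],
\]
with $C$ independent of $t$. For large $t$ we have $\varrho+C/t\le\theta<1$. The bracket is then at most $(C/t)\,|\alpha|\,\theta^{|\alpha|-1}$, which is below $c_0^2/2$ for all $\alpha$ once $t$ is a large enough constant. Each column sum is then at most one.
\end{proof}

\begin{theorem}[Polynomial growth of errors]\label{thm:linear}
Let $A_k=I+S_k$, for $1\le k\le n$, correspond to arbitrary moderate steps. For each $0<\omega\le1/8$ there is a constant $C_\omega$ such that
\[
\|A_n\cdots A_1D\|_{(\omega)}\le(2+n)^{C_\omega}\,\|D\|_{(\omega)} .
\]
\end{theorem}
\begin{proof}
Write $D_k=A_k\cdots A_1D$ and $D_0=D$, so that
\begin{equation}\label{eq:duhamel}
D_k=D+\sum_{j\le k}S_jD_{j-1}.
\end{equation}
We first work in $L^2(\gamma)$. Let $\Pi$ be the orthogonal projection of vector fields onto Hermite degrees at least $m$. Lemma \ref{lem:analytic} gives $\Pi S_k=\Pi S_k\Pi$. By \eqref{eq:hermite} and \eqref{eq:coef}, the $L^2$ operator norm of $\Pi S_k$ is at most $C\theta^m$. Choose $1\le m\le C\log(2+n)$ so that this is at most $1/n$. The high degrees then evolve autonomously, and
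\[
\|\Pi D_k\|_2\le(1+1/n)^k\|D\|_2\le3\|D\|_2\qquad\text{for }k\le n .
\]
The low degrees $E_k=(I-\Pi)D_k$ satisfy
\[
E_k=A_kE_{k-1}+(I-\Pi)S_k\Pi D_{k-1}.
\]
Any field $E$ of degree less than $m$ has $|\nabla^*E|_t\le C^m\|E\|_2$, by \eqref{eq:coef}. Lemma \ref{lem:analytic} and \eqref{eq:SL2} therefore give
\[
|\nabla^*E_k|_t\le(1+Ck)\,C^m\|D\|_2\le(2+n)^C\|D\|_2 .
\]
Hence $S_jD_{j-1}=S_jE_{j-1}+S_j\Pi D_{j-1}$ has $L^2$ norm at most $(2+n)^C\|D\|_2$. By \eqref{eq:duhamel}, $\|D_k\|_2\le(2+n)^C\|D\|_2$ for all $k\le n$.

Now $\|D\|_2\le C\|D\|_{(\omega)}$, since $\omega\le1/8$. Equations \eqref{eq:SL2} and \eqref{eq:duhamel} give $\max_k\|D_k\|_{(1/4)}\le(2+n)^C\|D\|_{(\omega)}$. For $\omega\le\omega'\le1/4$, Lemma \ref{lem:smooth} and \eqref{eq:duhamel} give
\[
\max_{k\le n}\|D_k\|_{(\max(\omega,\theta\omega'))}\le\|D\|_{(\omega)}+C_{\omega'}\,n\max_{k\le n}\|D_k\|_{(\omega')} .
\]
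Starting from $\omega'=1/4$, we reach $\omega$ after a number of applications that does not depend on $n$.
\end{proof}

\begin{remark}
For exact re-weighting, the analogue of \eqref{eq:triangular} is $v\mapsto Zv$, which carries errors from arbitrarily high degrees down to low ones. In \eqref{eq:triangular} this transfer is multiplied by $\beta_\alpha$, which decays exponentially in $|\alpha|$. Over $n$ steps only degrees up to $C\log n$ take part. The re-weighting is needed too: without it the diagonal entries exceed one. This agrees with the relation between iterated barycentric projections and the backward heat flow discussed in \cite{Agarwal}.
\end{remark}

\section{Sequential Ensemble Transform}
\label{sec:set}

\subsection{Description and Gaussian reference}
Algorithm \ref{algo:set} is the SET method of \cite{SET} with the entropic transport problem \eqref{eq:eot}. The regularization shrinks with the posterior, and its relative size $h$ is the same at all levels. The algorithm is given neither $\us$ nor $H$, and it evaluates $\Phi$ a total of $NK$ times, apart from any mutations.

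\begin{algorithm}[H]
\caption{Entropic Sequential Ensemble Transform}\label{algo:set}
{\bf Inputs:} a ladder $s_1>\dots>s_K$, $h>0$, and $\rho\ge0$\\
Set $u_{0,i}=\xi_i$ for $1\le i\le N$.\\
\For{$k=1,\dots,K$}{
{\bf Weights:} set $w_j\propto\exp\{-\Delta_k\Phi(u_{k-1,j})\}$.\\
{\bf Coupling:} solve \eqref{eq:eot} for the particles $u_{k-1,i}$ with $\eta_k=h\,s_{k-1}s_k$.\\
{\bf Transport:} set $\widetilde u_{k,i}=N\sum_j\CC_{ij}\,u_{k-1,j}$.\\
{\bf Mutation (optional):} choose any $u_{k,i}$ with $|u_{k,i}-\widetilde u_{k,i}|\le\rho s_k$.
}
{\bf Output:} $\mu^N_k=\frac1N\sum_i\delta(u_{k,i})$ for $1\le k\le K$.
\end{algorithm}

We compare the particles with the Gaussian distributions $\gamma_k=\mathcal N(m_k,p_k^{-1})$ that the same operations produce when applied to $\gamma$ itself, with $\Phi^\circ$ in place of $\Phi$. Set $m_0=0$, $p_0=1$, and
\begin{equation}\label{eq:ref}
\begin{gathered}
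q_k=p_{k-1}+\Delta_kH,\qquad m_k-\us=\frac{p_{k-1}}{q_k}(m_{k-1}-\us),\\
\frac{1-\kappa_k^2}{\kappa_k}=\eta_k\sqrt{p_{k-1}q_k},\qquad p_k=\frac{q_k}{\kappa_k^2},
\end{gathered}
\end{equation}
with $0<\kappa_k<1$. Re-weighting $\gamma_{k-1}$ by $e^{-\Delta_k\Phi^\circ}$ gives $\mathcal N(m_k,q_k^{-1})$. The coordinates $x=\sqrt{p_{k-1}}(u-m_{k-1})$ and $y=\sqrt{q_k}(u-m_k)$ are related by $y=\Lambda_k(x-b_k)$, where
\[
\Lambda_k=\sqrt{q_k/p_{k-1}},\qquad b_k=\sqrt{p_{k-1}}\,(m_k-m_{k-1}).
\]

\begin{lemma}\label{lem:gauss}
There are $h_0,C_0>0$, depending only on $d,L,\lambda_\pm$, such that for $0<h\le h_0$, every ladder and every $k\ge1$,
\[
C_0^{-1}\le s_k^2q_k\le s_k^2p_k\le C_0,\qquad|m_k-\us|\le C_0s_k,\qquad
\W(\gamma_k,\pi^\circ_{s_k})\le C_0h\,s_k .
\]
Moreover, there is $c_0=c_0(h,d,L,\lambda_\pm)$ such that, if $s_1\ge N^{-a}$, each $(\kappa_k,\Lambda_k,b_k)$ is a step, and it is moderate for $k\ge2$.
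\end{lemma}
\begin{proof}
In this proof the constants do not depend on $h$ or $c_0$, and we work in one coordinate. Let $\bar p_k=1+H/s_k^2$ and $\vartheta_k=p_k/\bar p_k-1$ for $k\ge1$, and let $\vartheta_0=0$. We have $q_1=\bar p_1$. For $k\ge2$ we have $q_k-\bar p_k=p_{k-1}-\bar p_{k-1}$ and
\[
\bar p_{k-1}/\bar p_k\le r_0:=1-(1-\lambda_-^{-2})/(1+L)<1 .
\]
Suppose that $0\le\vartheta_{k-1}\le1$. Then $1\le q_k/\bar p_k\le1+r_0\vartheta_{k-1}$, and both $s_{k-1}^2p_{k-1}$ and $s_k^2q_k$ lie in $[1/L,2+2L]$. By \eqref{eq:ref} and the choice of $\eta_k$,
\begin{equation}\label{eq:kappah}
1+ch\le\kappa_k^{-2}\le1+Ch .
\end{equation}
Hence $0\le\vartheta_k\le r_0\vartheta_{k-1}+Ch$. For small $h_0$, induction gives $0\le\vartheta_k\le Ch\le1$ for all $k$. This proves the bounds on the precisions. It also shows that the standard deviations of $\gamma_k$ and $\pi_{s_k}^\circ$ differ by at most $Chs_k$.

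Iterating \eqref{eq:ref} gives $m_k-\us=-\us\,q_k^{-1}\prod_{j<k}\kappa_j^{-2}$, whereas the mean of $\pi^\circ_{s_k}$ is $\us-\us/\bar p_k$. Since $s_k\le\lambda_-^{1-k}$, the two means differ by at most
\[
Cs_k^2\big((1+Ch)^k-1\big)\le Chs_k\cdot k\,(1+Ch)^k\lambda_-^{-k}\le Chs_k
\]
for small $h_0$. This proves the other two bounds, and also $|b_k|\le C$.

Finally, $\Lambda_k^2=1+\Delta_kH/p_{k-1}$ lies in $[1+c,\lambda_+^2]$ for $k\ge2$, and in $[1+c,(1+L)s_1^{-2}]$ for $k=1$. Together with \eqref{eq:kappah}, this gives the conditions of Definition \ref{def:step} if $h_0$ is small and $c_0$ is a small multiple of $h$.
\end{proof}

\subsection{Accuracy without mutation}

\begin{theorem}[Small-noise accuracy of the SET method]\label{thm:main}
Let Assumption \ref{ass:phi} hold, let $h_0,C_0$ be as in Lemma \ref{lem:gauss}, and fix $0<h\le h_0$. There are constants $a,c,C>0$, depending only on $h,d,L,\lambda_\pm$, and an event of probability at least $1-N^{-c}$, determined by the initial ensemble, on which the following holds. If
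\[
N\ge(2+K)^C,\qquad0\le\rho\le N^{-a},\qquad N^{-a}\le s_1\le N^{-a/2},
\]
then Algorithm \ref{algo:set} satisfies
\[
\W(\mu^N_k,\pi_{s_k})\le\big(C_0h+N^{-c}\big)\,s_k\qquad\text{for all }1\le k\le K .
\]
If the problem is linear, the condition on $s_1$ can be relaxed to $N^{-a}\le s_1\le1$.
\end{theorem}
\begin{proof}
Take $c_0$ from Lemma \ref{lem:gauss}, and $a,R,\eps$ from Section \ref{sec:reweight}. The event is that the initial ensemble is regular. Taking $C$ large makes $N$ as large as we need, and makes $K$ smaller than any prescribed power of $N$. Define
\[
X_{k,i}=\sqrt{p_k}\,(u_{k,i}-m_k).
\]
By Section \ref{sec:transform} and \eqref{eq:ref}, the transport at level $k$ is the map \eqref{eq:Xprime} for the points $X_{k-1,i}$ and the step $(\kappa_k,\Lambda_k,b_k)$. The mutation then changes each $X_{k,i}$ by at most $C\rho\le C\eps^3$.

\emph{The weights match the steps.} In the coordinate $x=\sqrt{p_{k-1}}(u-m_{k-1})$ we have $\Psi(x)=e^{-\Delta_k\Phi^\circ(u)}/\mathcal Z_k$ for a normalizing constant $\mathcal Z_k$. Evaluating at $\us$ gives $1/\mathcal Z_k\le\sup\Psi\le N$. Write $u_j=u_{k-1,j}$ and set $\widetilde w_j=e^{-\Delta_k\Phi(u_j)}/(N\mathcal Z_k)$. We have $cs_k^{-2}\le\Delta_k\le s_k^{-2}$ and, by Lemma \ref{lem:gauss},
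\[
s_k(c|Y_j|-C)\le|u_j-\us|\le Cs_k(1+|Y_j|).
\]
If $|Y_j|\le\log N$, Assumption \ref{ass:phi} gives $\Delta_k|\Phi-\Phi^\circ|(u_j)\lesssim s_k\le N^{-a/2}\le\eps^3$. Otherwise it gives
\[
\Delta_k\Phi(u_j)\ge c\min(\log^2N,\,s_k^{-2})\ge c\log^2N .
\]
This proves \eqref{eq:match}. In the linear case both estimates hold without the upper bound on $s_1$.

\emph{Induction.} We show that $X_{k,i}=\xi_i+D_k(\xi_i)+e_{k,i}$, where $D_k$ vanishes outside $B_R$ and
\begin{equation}\label{eq:induction}
\sup|D_k|\le\eps,\qquad\Lip(D_k|_{B_R})\le1,\qquad\max_i|e_{k,i}|\le\eps^2 .
\end{equation}
This holds with $D_0=0$ and $e_{0,i}=0$. Suppose it holds up to level $k-1$. Only the first step can fail to be moderate, so Proposition \ref{prop:step} applies at level $k$ and provides a map $T_k$. Set
\[
D_k(z)=T_k\big(z+D_{k-1}(z)\big)-z\qquad\text{for }z\in B_R,
\]
and let $e_{k,i}=X_{k,i}-\xi_i-D_k(\xi_i)$. The last two estimates of that proposition give
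\begin{align*}
|e_{k,i}|&\le(1+\Ot(\eps))\,|e_{k-1,i}|+\Ot(\eps^3),\\
1+\Lip(D_k|_{B_R})&\le(1+\Ot(\eps))\big(1+\Lip(D_{k-1}|_{B_R})\big).
\end{align*}
The same inequalities hold at the earlier levels, and we may assume $K\le\eps^{-1/2}$. Hence $|e_{k,i}|\lesssim\eps^{5/2}$ and $\Lip(D_k|_{B_R})\lesssim\eps^{1/2}$, which proves the last two bounds in \eqref{eq:induction}.

For the first bound, write $D_1=r_1$ and $D_j=A_jD_{j-1}+r_j$ for $2\le j\le k$. On $B_R$ we have $r_j=\Ot(\eps^2)$, by the first two estimates of Proposition \ref{prop:step}. Outside $B_R$ we have $r_1=0$ and $r_j=-S_jD_{j-1}$. Take $\omega=c_1/6$. By Lemma \ref{lem:smooth},
\[
\|r_j\|_{(\omega)}\le\Ot(\eps^2)+C_\omega e^{-(1-\theta)\omega R^2}\|D_{j-1}\|_{(\omega)}
\le\Ot(\eps^2)+N^{-c}\|D_{j-1}\|_{(\omega)} .
\]
Let $\mathsf m=\max_{j\le k}\|D_j\|_{(\omega)}$, which is finite. Since $D_j=\sum_{n\le j}A_j\cdots A_{n+1}r_n$, Theorem \ref{thm:linear} gives
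\[
\mathsf m\le(2+K)^{C_\omega+1}\big(\Ot(\eps^2)+N^{-c}\,\mathsf m\big).
\]
If the exponent $C$ in the statement is large, the prefactor is at most $\min(N^c/2,\eps^{-1/4})$. Then $\mathsf m\lesssim\eps^{7/4}$. As $R^2\le3\log N$, we have $e^{\omega R^2}\le\eps^{-1/2}$, and so
\[
\sup|D_k|\le e^{\omega R^2}\mathsf m\lesssim\eps^{5/4}.
\]
This is at most $\eps$, and the induction is complete.

\emph{Conclusion.} By \eqref{eq:induction}, $|X_{k,i}-\xi_i|\le2\eps$ for all $k$ and $i$. Item 3 of Proposition \ref{prop:quad} gives $\W(\gamma^N,\gamma)\le\eps$. Hence $\W(\mu^N_k,\gamma_k)\le C\eps s_k$. Lemma \ref{lem:gauss} gives $\W(\gamma_k,\pi^\circ_{s_k})\le C_0hs_k$. By Lemma \ref{lem:laplace}, $\W(\pi^\circ_{s_k},\pi_{s_k})\le CN^{-a/2}s_k$, and this term vanishes in the linear case. The triangle inequality concludes.
\end{proof}

For any $\sigma\le N^{-a}$ there is a ladder that ends at $s_K=\sigma$ and has $s_1$ in the required range. Since $K\le1+\log(1/\sigma)/\log\lambda_-$, a number of particles polynomial in $\log(1/\sigma)$ suffices. For such $N$, and for any $\rho\le N^{-2/d}$, Proposition \ref{prop:smc} shows that the error of SMC divided by $\sigma$ tends to infinity in probability as $\sigma\to0$. (When $\sigma>N^{-a}$ we have $\sigma^{-d}\ll N$, so there is no barrier to overcome.)

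\begin{remark}[Adaptation]
The proof is deterministic once the initial ensemble is regular. The ladder and the mutations may therefore depend on the particles in any way. For example, $s_2,s_3,\dots$ may be selected by the effective sample size rule of \cite{SET}, with the ratios clipped to $[\lambda_-,\lambda_+]$. An inexact Sinkhorn solve is also covered, provided it changes the transported particles by at most $N^{-a}s_k$.
\end{remark}

\subsection{Removing the bias}
The term $C_0h$ reflects the shrinkage of the ensemble by barycentric averaging. It can be removed without reducing $h$, by stopping the ladder early and re-weighting once.

\begin{corollary}\label{cor:debias}
In the setting of Theorem \ref{thm:main}, there is a constant $a'\in(0,a/2]$ such that, if $s_K=N^{a'}\sigma$, the probability distribution
\[
\bar\mu^N\;\propto\;\sum_{j=1}^N\exp\big\{-(\sigma^{-2}-s_K^{-2})\,\Phi(u_{K,j})\big\}\,\delta(u_{K,j})
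\]
satisfies $\W(\bar\mu^N,\pi_\sigma)\le N^{-c}\sigma$.
\end{corollary}
\begin{proof}
Take $a'=c_1/3$. Put $s_{K+1}=\sigma$ and define $q,m,\Lambda,b$ by the formulas for level $K+1$. By Lemma \ref{lem:gauss}, $\Lambda$ is of order $N^{a'}$ and $|b|\le C$. Reducing $c_0$ at the outset if necessary, $(\kappa_K,\Lambda,b)$ is a step. Moreover,
\[
|q-1-H/\sigma^2|=|p_K-1-H/s_K^2|\le CN^{-2a'}\sigma^{-2},\qquad
|m-\us|=|\Lambda^{-2}(m_K-\us)|\le CN^{-a'}\sigma .
\]
As $\sigma\le N^{-a'}$, Lemma \ref{lem:laplace} gives $\W(\mathcal N(m,q^{-1}),\pi_\sigma)\le CN^{-a'}\sigma$.

It remains to compare $\bar\mu^N$ with $\gamma$ in the coordinate $y=\sqrt q\,(u-m)$. The weights satisfy \eqref{eq:match}, by the same argument as before. By \eqref{eq:induction}, $|Y_j-y(\xi_j)|\le C\eps^{2/3}$. If $|Y_j|\le\log N$, it follows that $N\widetilde w_j=\Psi(\xi_j)(1+\Ot(\eps^{2/3}))$. Otherwise both $\widetilde w_j$ and $\Psi(\xi_j)/N$ are at most $N^{-5}$, while $|Y_j|\le N$. Thus, if $|F(0)|\le1$ and $\Lip(F)\le1$, Proposition \ref{prop:quad} gives
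\[
\sum_j\widetilde w_jF(Y_j)=\nu^N(F)+\Ot(\eps^{2/3})=\gamma(F)+\Ot(\eps^{2/3}).
\]
Dividing by the same identity for $F=1$ concludes.
\end{proof}

For one fixed $h$, an error $\tau\sigma$ in the small-noise regime is thus reached with a number of forward solves polynomial in $1/\tau$ and $\log(1/\sigma)$.

\subsection{Unregularized transport}
One might expect the case $h=0$ to be the most accurate. The next example shows that Theorem \ref{thm:main} is false there. In one dimension, the unregularized transform is computed by sorting \cite{Reich}. If $\mathcal Q$ is the quantile function of the weighted ensemble, the new particles are $N\int_{(i-1)/N}^{i/N}\mathcal Q(v)\,dv$ for $1\le i\le N$.

\begin{prop}\label{prop:exact}
Let $d=1$ and $\Phi(u)=u^2/2$, and let the initial ensemble be antithetic. For any ladder with $s_K=\sigma$, the unregularized SET method without mutation satisfies
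\[
\mathbb P\big(\W(\mu^N_K,\pi_\sigma)\le t\sigma\big)\le CNt\sigma\qquad\text{for all }t\ge1 .
\]
\end{prop}
\begin{proof}
Let $r=\min_i|\xi_i|$. Suppose that the current ensemble is symmetric about zero and avoids $(-r,r)$. The weights are then symmetric. Hence $\mathcal Q(1-v)=-\mathcal Q(v)$ almost everywhere, and $\mathcal Q\ge r$ on $(1/2,1)$. As $N$ is even, no interval $((i-1)/N,i/N)$ contains $1/2$. The new ensemble is therefore again symmetric and avoids $(-r,r)$. By induction and Lemma \ref{lem:laplace}, $\W(\mu^N_K,\pi_\sigma)\ge r-C\sigma$. Finally, $\mathbb P(r\le(t+C)\sigma)\le CNt\sigma$.
\end{proof}

On this problem, and from the same initial ensemble, exact transport needs at least of order $1/\sigma$ particles, whereas entropic transport needs only a power of $\log(1/\sigma)$.

\section{Conclusions}
\label{sec:conclusions}
For identifiable inverse problems in any fixed dimension, replacing resampling by the entropic ensemble transform lowers the cost of mutation-free tempering from $\sigma^{-d}$ to a power of $\log(1/\sigma)$. This gives a rigorous form, for the regularized method, to the robustness to mutation kernels reported in \cite{SET}.

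Three questions remain open. The first is the behaviour of the unregularized method from independent initial particles, which Proposition \ref{prop:exact} does not settle. The second is the optimal power of $\log(1/\sigma)$, and its dependence on $d$ and $h$. The third concerns directions that the data do not inform. There the condition $\kappa\Lambda>1$ fails and the linearized transform is unstable, which suggests that mutation is needed in those directions.

\end{document}
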